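\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}
\def\R{{\mathbb{R}}}
\def\Id{{\mathrm{Id}}}
\def\Solve{{\mathrm{Solve}}}
\def\Relax{{\mathrm{Relax}}}
\def\Step{{\mathrm{Step}}}

\title{Newton's Method from Parallel Block Coordinate Minimization: the Overhead is Quasi-Polylogarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely Newton's method can be matched by an algorithm that sees only the results of minimizations over blocks of coordinates. Let the objective function be self-concordant, with condition number $K$ and bounded initial error. For every partition of the coordinates, we give a deterministic algorithm that reaches error $\varepsilon$ in $(\log K)^{O(\log\log K)}\log(1/\varepsilon)$ parallel rounds, up to a factor logarithmic in the number of blocks. It uses no function values, no gradient magnitudes and no oblique line search. For blocks of size one, it runs on pairwise comparisons along the coordinate axes, or on the signs of partial derivatives. Earlier bounds for these oracles are polynomial in $K$ or exponential in the dimension. We also show that this dependence on $K$ is optimal among bounds valid for all partitions: with two blocks, every randomized algorithm needs $(\log K)^{\Omega(\log\log K)}$ rounds to reach a constant error.
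\end{abstract}

\section{Introduction}
\label{int}
In many optimization problems, improving one group of variables is easy, while the value and the gradient of the objective function are out of reach. A person can say which of two settings of one parameter is better. A processor can solve its own subproblem and report the solution. Block coordinate descent needs only such information, but its running time grows polynomially with the condition number $K$. Newton's method has no such dependence on self-concordant functions~\cite{NN94}, but it needs gradients and Hessians.

Jamieson et al.~\cite{JNR12} analyzed coordinate descent under the pairwise comparison (PC) oracle, and Ramdas and Singh~\cite{RS13} did so under the gradient-sign oracle. Matsui, Kumagai and Kanamori~\cite{MKK14} tried to bring Newton's method into this setting. Their algorithm, BlockCD, runs coordinate line searches in parallel, adds up the steps, and searches along the sum. Near the minimizer, the sum is close to a Newton direction in which the Hessian is replaced by its diagonal. Their iteration bound grows like $K^3$. They also asked how the PC oracle is related to the gradient-sign oracle.

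Later improvements of the dependence on $K$ are of two kinds. Accelerated methods based on comparisons~\cite{LGK24,RM26}, or on block minimization together with gradients~\cite{GDTG21}, reduce the dependence to a square root. Cutting-plane methods make it logarithmic: the algorithm of Karabag et al.~\cite[Theorem~2]{KNT21} minimizes a smooth convex function in $n$ variables to relative accuracy $\varepsilon$ with $O(n^4\log n\log(1/\varepsilon))$ comparisons. That algorithm compares points along adaptively chosen oblique directions. From gradient signs alone, Anikin et al.~\cite{AGZG26} obtain fast rates under sign consistency or diagonal dominance. Without such assumptions, the bounds we know for coordinate line searches are polynomial in $K$, or exponential in $n$ by nested bisection.

In this paper, we show that the parallel line searches of BlockCD carry enough information for a global Newton method with the full Hessian. We also determine the cost of extracting that information. The contributions are as follows.
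\begin{enumerate}
\item For self-concordant functions and every partition of the coordinates, we give an algorithm that uses block minimizations only. Its number of parallel rounds is the classical iteration bound of the damped Newton method times a quasi-polylogarithmic factor, and its final convergence is linear.
\item With blocks of size one, the algorithm runs on axis-parallel comparisons or on gradient signs. Its dependence on $K$ is $K^{o(1)}$, and its parallel time is polylogarithmic in $n$.
\item For two blocks, we prove a lower bound $(\log K)^{\Omega(\log\log K)}$ of the same form as the upper bound. Thus exact block minimization is superpolynomially weaker than the PC oracle, even for nearly quadratic functions.
\end{enumerate}

Several ingredients have earlier sources. Newton's method applied to the sum of block corrections is the nonlinear preconditioning of Cai and Keyes~\cite{CK02}. Our damping follows Marquardt~\cite{Mar63} and the proximal point method~\cite{Roc76}, and our recursion resembles a multigrid cycle~\cite{Bra77}. The lower bound reveals one random parameter per round, as in Nemirovski~\cite{Nem94}. It nests hidden search problems, as do the lower bounds for Tarski fixed points~\cite{EPRY20,CGLRY26}. To our knowledge, the recursion that removes the polynomial dependence on $K$ and the smooth masking used in the lower bound are new.

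Section~\ref{pre} defines the oracles and the function class. Section~\ref{mai} presents the algorithm and the two complexity bounds, and Section~\ref{con} lists open problems. The proofs are collected in the appendix.

\section{Preliminaries}
\label{pre}
Let $f:\R^n\to\R$ be convex and three times continuously differentiable, and write $\|v\|_x^2=v^T\nabla^2f(x)v$. The function is self-concordant if $|\nabla^3f(x)[v,v,v]|\le2\|v\|_x^3$ for all $x,v$. We denote by $\mathcal S_{\sigma,L}(\R^n)$ the class of self-concordant functions with $\sigma\Id\preceq\nabla^2f\preceq L\Id$. We put $K=L/\sigma$ and $f^*=\min f$.

We use two standard facts~\cite[Chap.~2 and App.~1]{NN94}. For all $u,v,w$,
\begin{equation}
\label{sc1}
|\nabla^3f(x)[u,v,w]|\le2\|u\|_x\|v\|_x\|w\|_x,
\end{equation}
and for $\rho=\|y-x\|_x<1$,
\begin{equation}
\label{sc2}
(1-\rho)^2\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-\rho)^{-2}\nabla^2f(x).
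\end{equation}
An algorithm is given $\sigma$, $L$, an initial point $x_0$, a number $\Delta\ge1$ with $f(x_0)-f^*\le\Delta$, and a target error $\varepsilon\le1/2$. For reference, the damped Newton method takes $O(\Delta+\log\log(1/\varepsilon))$ iterations.

Fix a partition of the coordinates into blocks $I_1,\dots,I_p$. We identify $\R^I$ with the vectors supported on $I$.
\begin{df}[Block minimization oracle]
Given a point $x$ and a block $I$, the oracle returns
\[
d_I(x)=\mathop{\rm argmin}_{s\in\R^I}f(x+s).
\]
It has accuracy $\tau'$ if its answer is within Euclidean distance $\tau'$ of $d_I(x)$. A round is a set of queries that depends only on the answers of earlier rounds.
\end{df}
We write $d(x)=\sum_I d_I(x)$. For blocks of size one, $d(x)$ is the search direction of BlockCD$[n,n]$ in~\cite{MKK14} with exact line searches.

The PC oracle returns the sign of $f(y)-f(x)$, and a comparison is axis-parallel if $x$ and $y$ differ in one coordinate. The gradient-sign oracle returns the sign of $\partial_if(x)$. Both may break ties arbitrarily. Below, $c$ and $C$ are positive absolute constants whose values may change from line to line.

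\section{Main Results}
\label{mai}
\subsection{Algorithm}
We rescale the variables so that $L=1$. Let $N$ be the least power of $4$ with $N\ge\max\{N_0,K,\Delta\}$, where $N_0$ is a sufficiently large absolute constant. Set
\[
\Lambda=\log_2N,\qquad \eta=\Lambda^{-7},\qquad \gamma=\Lambda^{-30},\qquad \tau=\varepsilon N^{-10},\qquad \tau'=\Big(\frac{\tau}{6nN^3}\Big)^2.
\]
Let $J(y)$ be the Jacobian of $-d$ at $y$. Forward differences with spacing $\sqrt{\tau'}$ give estimates $\hat d(y)$ and $\hat J(y)$ in one round of $(n+1)p$ queries of accuracy $\tau'$.

The method is shown in Algorithms~\ref{alg1} and~\ref{alg2}, where $S_j=I_1\cup\dots\cup I_j$. Given the current point $x$, the subroutine $\Solve(S,\lambda)$ tries to solve
\begin{equation}
\label{prox}
F(y):=\lambda(y-x)-d(y)=0
\end{equation}
in the coordinates of $S$, with the other coordinates frozen. Every solution satisfies $f(y)\le f(x)$. Hence a candidate can be validated without comparing it with $x$, and the average of the validated candidates replaces the search step of BlockCD.

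\begin{algorithm}[t]
\caption{Newton method using block minimization oracle}
\label{alg1}
\begin{algorithmic}
\STATE {\bf Input:} $x_0$, $\Delta$, $K$ and $\varepsilon$.
\STATE {\bf Initialize:} $x\leftarrow x_0$, $\delta\leftarrow\Delta$.
\WHILE{$\delta>\varepsilon$}
\IF{$\Solve(S_p,N^{-3})$ accepts}
\STATE Its output is the only candidate.
\ELSE
\STATE By bisection, find $j\in\{0,\dots,p-1\}$ such that $\Solve(S_j,N^{-3})$ accepts and $\Solve(S_{j+1},N^{-3})$ rejects. The empty set $S_0$ is accepted with output $x$.
\STATE The candidates are the output for $S_j$, the point $x+\hat d_{I_{j+1}}(x)$, and the accepted outputs of $\Solve(S_{j+1},\lambda)$ for all powers $\lambda$ of $4$ in $[N^{-3},N^3]$.
\ENDIF
\STATE $x\leftarrow$ the average of the candidates; \ $\delta\leftarrow\delta-\gamma\min\{1,\delta\}$.
\ENDWHILE
\STATE {\bf Output:} $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
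\caption{$\Solve(S,\lambda)$; all vectors and matrices are restricted to $S$}
\label{alg2}
\begin{algorithmic}
\STATE {\bf Initialize:} $y\leftarrow x$. Write $\hat F(y)=\lambda(y-x)-\hat d(y)$.
\STATE Repeat $7\Lambda$ times: call $\Relax(\eta,\lambda)$ and then $\Step(\lambda)$.
\STATE {\bf Output:} accept $y$ if $\|\hat F(y)\|\le\sqrt\delta N^{-3}$, and reject otherwise.
\medskip
\STATE {\bf Procedure} $\Step(\nu)$: set $y\leftarrow y-(\hat J(y)+\nu\Id)^{-1}\hat F(y)$. If the matrix is singular or the new point has $\|y-x\|>N$, then $\Solve$ rejects at once.
\medskip
\STATE {\bf Procedure} $\Relax(\theta,\mu)$: for each $\nu\in\{\mu,4\mu,16\mu,\dots\}$ with $\nu<N$, in decreasing order, call $\Step(\nu)$ and then $\Relax(32\theta^2,\nu/\theta^2)$.
\end{algorithmic}
\end{algorithm}

Let us explain the recursion. Each block row of $J(y)$ is a normalized block row of the Hessian, but different rows are evaluated at different points. The resulting error is proportional to the size of the gradient. A Newton step with damping $\nu$ is therefore reliable only if the residual is well below $\sqrt\nu$. Unfortunately, a step of local length $a$ creates a new residual of order $a^2$, which can be far larger than $\sqrt\nu$. The inner call of $\Relax$ removes this residual before the damping is lowered again. That call faces the same task with $a$ replaced by roughly $a^2$. So the recursion has depth $O(\log\Lambda)$, and each call has $O(\Lambda)$ children.

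\subsection{Convergence Properties under Deterministic Oracle}
\begin{theo}
\label{upper}
Suppose $f\in\mathcal S_{\sigma,L}(\R^n)$, and consider any partition into $p$ blocks. With an oracle of accuracy $\tau'$, Algorithm~\ref{alg1} returns a point $x$ with $f(x)-f^*\le\varepsilon$ after at most
\begin{equation}
\label{rounds}
R=\big(\Delta+\log(1/\varepsilon)\big)\,\log(2p)\;\Lambda^{C\log\Lambda}
\end{equation}
rounds, where $\Lambda=O(\log(K+\Delta))$. Each round consists of at most $(n+1)p$ queries and at most one linear solve.
\end{theo}
Appendix~\ref{proof.upper} contains the proof. The oracle is invariant under strictly increasing transformations of $f$, so the theorem applies to any such transformation that lies in $\mathcal S_{\sigma,L}(\R^n)$. For example, suppose that $\sigma\Id\preceq\nabla^2f\preceq L\Id$ and $\|\nabla^3f\|\le M$. Then $M^2f/(4\sigma^3)$ is self-concordant. The theorem applies with $\Delta$ and $\varepsilon$ multiplied by $M^2/(4\sigma^3)$, and $L$ enters only through $\Lambda$.

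\subsection{Query Complexity}
For blocks of size one, the oracle is a line search, which gives the following result.
\begin{cor}
\label{pc}
Every $f\in\mathcal S_{\sigma,L}(\R^n)$ can be minimized to error $\varepsilon$ by $n(n+1)$ processors in $O(R\log(nN/\varepsilon))$ parallel steps, where $R$ is \eqref{rounds} with $p=n$. In each step, a processor makes one axis-parallel comparison. The same bound holds with the gradient-sign oracle.
\end{cor}
The proof is in Appendix~\ref{proof.pc}. If $\Delta$ is bounded and $K$ and $1/\varepsilon$ are polynomial in $n$, the cost is $n^{2+o(1)}$ one-bit queries in $n^{o(1)}$ parallel steps.

One might expect a better recursion to make \eqref{rounds} polynomial in $\Lambda$. The next theorem rules this out, even if polynomial factors in $n$ are allowed.
\begin{theo}
\label{lower}
For every sufficiently large $K$, there are an even $n\le\log_2K$ and a distribution on functions $f\in\mathcal S_{1/4,K/4}(\R^n)$ with $f(0)-f^*\le1$ that have the following property. Split the coordinates into two halves. Consider any randomized algorithm that uses at most
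\[
(\log K)^{c\log\log K}
\]
rounds, each with at most $2^{\sqrt{\log_2K}}$ queries to the exact block minimization oracle. Its output $\hat x$ satisfies $f(\hat x)-f^*>10^{-7}$ with probability at least $2/3$.
\end{theo}
The proof is in Appendix~\ref{proof.lower}. The queries may lie anywhere in $\R^n$, the answers are exact real vectors, and computation is free. Theorems~\ref{upper} and~\ref{lower} show that, for two blocks, bounded $\Delta$ and small constant $\varepsilon$, the optimal number of rounds of $O(n)$ queries is
\[
(\log K)^{\Theta(\log\log K)}
\]
in the worst case over $n$.

The Hessians of the hard functions are within a factor $2$ of a fixed known matrix, so a constant number of gradient evaluations would suffice. By~\cite{KNT21}, $(\log K)^{O(1)}$ unrestricted comparisons also suffice.

\subsection{Generalization to Stochastic Oracles}
Suppose that each comparison or gradient sign is correct, independently, with probability at least $1/2+\delta_0$. This is the case $\kappa=1$ of the model in~\cite{JNR12,MKK14}. Let $Q$ be the bound on the total number of queries in Corollary~\ref{pc}. Replace each query by the majority of $\lceil\delta_0^{-2}\log(Q/\alpha)\rceil$ simultaneous copies. By Hoeffding's inequality, all majorities are valid answers with probability at least $1-\alpha$. Hence the corollary holds with that probability, with this many times more processors and the same parallel time.

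\section{Conclusion}
\label{con}
We showed that block minimizations alone support a global Newton method for self-concordant functions. The overhead is quasi-polylogarithmic in the condition number, and for two blocks it cannot be smaller, apart from the constant in the exponent. The results concern oracle complexity; the constants are large, and we make no claim of practical efficiency.

Three questions remain open. First, Theorem~\ref{lower} does not cover blocks of size one, so a polylogarithmic overhead may still be possible for gradient signs or axis-parallel comparisons. Second, we do not know whether the linear dependence on $\Delta$ is necessary. Third, our line searches need high precision, so the method gives no comparable bound for comparison noise with exponent $\kappa>1$.

\begin{thebibliography}{99}
\bibitem{AGZG26} A.~Anikin, A.~Gornov, T.~Zarodnyuk, and A.~Gasnikov. Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444, 2026.
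\bibitem{Bra77} A.~Brandt. Multi-level adaptive solutions to boundary-value problems. {\em Math. Comp.}, 31:333--390, 1977.
\bibitem{CK02} X.-C. Cai and D.~E. Keyes. Nonlinearly preconditioned inexact Newton algorithms. {\em SIAM J. Sci. Comput.}, 24(1):183--200, 2002.
\bibitem{CGLRY26} X.~Chen, R.~Gao, Y.~Li, A.~Rubinstein, and M.~Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026.
\bibitem{EPRY20} K.~Etessami, C.~Papadimitriou, A.~Rubinstein, and M.~Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In {\em ITCS}, 2020.
\bibitem{GDTG21} S.~Guminov, P.~Dvurechensky, N.~Tupitsa, and A.~Gasnikov. On a combination of alternating minimization and Nesterov's momentum. In {\em ICML}, 2021.
\bibitem{JNR12} K.~G. Jamieson, R.~D. Nowak, and B.~Recht. Query complexity of derivative-free optimization. In {\em NIPS}, 2012.
\bibitem{KNT21} M.~O. Karabag, C.~Neary, and U.~Topcu. Smooth convex optimization using sub-zeroth-order oracles. In {\em AAAI}, 2021. arXiv:2103.00667.
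\bibitem{LGK24} A.~Lobanov, A.~Gasnikov, and A.~Krasnov. Acceleration exists! Optimization problems when oracle can only compare objective function values. In {\em NeurIPS}, 2024.
\bibitem{Mar63} D.~W. Marquardt. An algorithm for least-squares estimation of nonlinear parameters. {\em J. SIAM}, 11(2):431--441, 1963.
\bibitem{MKK14} K.~Matsui, W.~Kumagai, and T.~Kanamori. Parallel distributed block coordinate descent methods based on pairwise comparison oracle. arXiv:1409.3912, 2014.
\bibitem{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. {\em J. Complexity}, 10(4):451--463, 1994.
\bibitem{NN94} Y.~Nesterov and A.~Nemirovskii. {\em Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{RS13} A.~Ramdas and A.~Singh. Algorithmic connections between active learning and stochastic convex optimization. In {\em ALT}, pages 339--353, 2013.
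\bibitem{RM26} P.~Richt\'arik and A.~Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
\bibitem{Roc76} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. {\em SIAM J. Control Optim.}, 14(5):877--898, 1976.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{upper}}
\label{proof.upper}
We have $N^{-1}\Id\preceq\nabla^2f\preceq\Id$. Write $g=\nabla f$. Since $g_I(y+d_I(y))=0$,
\begin{equation}
\label{ident}
g(y)=-M(y)d(y),\qquad J(y)=\tilde M(y)^{-1}\tilde H(y).
\end{equation}
Here $M(y)$ is block diagonal with blocks $\int_0^1\nabla^2_{II}f(y+sd_I(y))\,ds$. Block row $I$ of $\tilde H(y)$ is block row $I$ of $\nabla^2f(y+d_I(y))$, and $\tilde M(y)$ is the block diagonal part of $\tilde H(y)$.

By \eqref{sc1}, the Hessian is $2$-Lipschitz. Each block row of $J$ has norm at most $N$, so $y\mapsto y+d_I(y)$ is $2N$-Lipschitz and each block row of $J$ is $8N^3$-Lipschitz. Each block of each forward difference thus has error at most $6N^3\sqrt{\tau'}$. Hence $\|\hat d-d\|\le\tau$ and $\|\hat J-J\|\le\tau$.

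In a call $\Solve(S,\lambda)$, we restrict $f$ to $x+\R^S$. The iteration commutes with block diagonal linear changes of variables. For the analysis, we use the {\em scaled variables} in which the diagonal blocks of $H=\nabla^2f(x)$ are identity matrices. In these variables $H\preceq N\Id$, and the errors of $\hat d$ and $\hat J$ are at most $\tau$ and $\sqrt N\tau$. We write $|\cdot|$ for the Euclidean norm in the scaled variables, and
\[
\|v\|_\mu=|(H+\mu\Id)^{1/2}v|,\qquad \|r\|^*_\mu=|(H+\mu\Id)^{-1/2}r|.
\]
The symbol $\|\cdot\|$ without a subscript refers to the original variables. A block $I$ is {\em tame} if $|g_I(x)|\le\eta$.

\begin{proof}[Proof of Theorem~\ref{upper}]
We show that $f(x)-f^*\le\delta$ is preserved by each iteration. Note that $\varepsilon<\delta\le N$.

Let $y$ be any accepted output, so that $\|F(y)\|\le2\sqrt\delta N^{-3}$. On $S$ we have $g(y)=M(y)(F(y)-\lambda(y-x))$, and $0\prec M(y)\preceq\Id$ in the original variables. Strong convexity gives
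\begin{equation}
\label{safe}
f(x)-f(y)\ge-\|F(y)\|\,\|y-x\|+\frac{\|y-x\|^2}{2N}\ge-2\delta N^{-5}.
\end{equation}
In particular, $f(y)-f^*\le2\delta$ and $\|y-x\|\le4\sqrt{N\delta}$. If $\lambda=N^{-3}$, it follows that $\|g_S(y)\|\le6\sqrt\delta N^{-5/2}$, and hence
\begin{equation}
\label{near}
f(y)\le\min_{x+\R^S}f+18\delta N^{-4}.
\end{equation}
If $\Solve(S_p,N^{-3})$ accepts, \eqref{near} proves the invariant.

Otherwise, we claim that some candidate decreases $f$ by at least $\eta^4/128$. Suppose first that a block $I\subset S_{j+1}$ is not tame. By \eqref{sc2}, a step of scaled length $\eta/2$ against $g_I(x)$ decreases $f$ by at least $\eta^2/4$. If $I\subset S_j$, the claim follows from \eqref{near}. If $I=I_{j+1}$, it holds for $x+\hat d_I(x)$, whose value is within $\tau^2/2$ of the block minimum.

Now suppose that all blocks of $S=S_{j+1}$ are tame. Since $\Solve(S,N^{-3})$ rejected, Lemma~\ref{lem.solve} below gives $\|g(x)\|^*_{N^{-3}}>\eta^2$. On the other hand, $|g(x)|\le\sqrt{2N\delta}$, so $\|g(x)\|^*_{N^3}\le\sqrt{2/N}\le\eta^2$. Multiplying $\lambda$ by $4$ reduces this norm by a factor of at most $2$. Thus one of the tested values satisfies $\eta^2/2\le\|g(x)\|_\lambda^*\le\eta^2$, and Lemma~\ref{lem.solve} proves the claim.

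There are at most $3\Lambda+3$ candidates, and none increases $f$ by more than $2N^{-4}$. By convexity, their average decreases $f$ by at least
\[
\frac{\eta^4}{128(3\Lambda+3)}-2N^{-4}\ge\gamma.
\]
This proves the invariant.

The number of iterations is $O(\gamma^{-1}(\Delta+\log(1/\varepsilon)))$. Each calls $\Solve$ at most $O(\Lambda+\log p)$ times. A call of $\Relax$ has at most $2\Lambda$ stages, because $\mu\ge N^{-3}$. At recursion depth $k$, its first argument is $\theta_k=(32\eta)^{2^k}/32\le2^{-2^k}$. For $k\ge1$, its second argument is at least $N^{-3}\theta_{k-1}^{-2}\ge N^{-3}2^{2^k}$. So calls at depth $h=\lceil\log_2(4\Lambda)\rceil$ do nothing, and $\Solve$ takes at most $C\Lambda(2\Lambda+1)^h$ rounds. This gives \eqref{rounds}.
\end{proof}

It remains to analyze $\Solve(S,\lambda)$. From now on, all blocks of $S$ are tame and $N^{-3}\le\lambda\le N^3$. Put $A_k=2\cdot32^{h-k}$ and $A=A_0$. Then $\Lambda\le A\le C\Lambda^5$, so $\eta A\Lambda$ is as small as we wish when $N_0$ is large. Define
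\[
U=\{y:\|y-x\|_\lambda\le\eta\},\qquad r(y)=M(y)F(y)=g(y)+\lambda M(y)(y-x).
\]
Points of $U$ satisfy $\|y-x\|\le\sqrt N$, so they pass the distance test in $\Step$.

By \eqref{sc1} and \eqref{sc2}, on the set $\|y-x\|_0\le1/4$ we have
\begin{equation}
\label{hess}
\tfrac12H\preceq\nabla^2f(y)\preceq2H,\qquad \|(\nabla^2f(y)-\nabla^2f(y'))v\|_0^*\le5\|y-y'\|_0\|v\|_0.
\end{equation}
For $s\in\R^I$ we have $\|s\|_0=|s|$, and hence $|w_I|\le\|w\|_0^*$ for every $w$. For $y\in U$, this gives $|g_I(y)|\le3\eta$ and $|d_I(y)|\le2|g_I(y)|\le6\eta$. By \eqref{hess}, $M(y)$ and $\tilde M(y)$ are then within $C\eta$ of $\Id$ in operator norm. Summing \eqref{hess} over the block rows gives
\begin{equation}
\label{rows}
|(\tilde H(y)-\nabla^2f(y))v|\le10|g(y)|\,\|v\|_0.
\end{equation}
Moreover $|(J(y)v)_I|\le4\|v\|_0$, so $M$ is $25$-Lipschitz on $U$ with respect to $\|\cdot\|_0$. Since $\lambda|y-x|\le\eta\sqrt\lambda$, we obtain for $y,y+v\in U$
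\begin{equation}
\label{expand}
r(y+v)=r(y)+(\nabla^2f(y)+\lambda\Id)v+q+s,\qquad \|q\|_0^*\le3\|v\|_0^2,\quad |s|\le C\eta\sqrt\lambda\,\|v\|_\lambda.
\end{equation}
Here $q$ is the Taylor remainder of $g$, and $s=\lambda(M(y+v)-\Id)v+\lambda(M(y+v)-M(y))(y-x)$. In particular,
\begin{equation}
\label{linear}
\|r(y+v)-r(y)-(H+\lambda\Id)v\|_\lambda^*\le C\eta\|v\|_\lambda,\qquad \|r(y+v)-r(y)\|_\lambda^*\le2\|v\|_\lambda.
\end{equation}

\begin{lem}
\label{lem.step}
Let $\nu\ge\lambda$, $0<a\le\eta^2$ and $\tau\le\eta a\sqrt\nu$. Suppose that
\[
\|y-x\|_\lambda+3a\le\eta,\qquad \|r(y)\|_\nu^*\le2a,\qquad |r(y)|\le2Aa\sqrt\nu.
\]
Then $\Step(\nu)$ does not reject, and its displacement $v$ satisfies
\begin{enumerate}
\item[(i)] $\|v\|_\nu\le3a$;
\item[(ii)] $\|r(y+v)-(\nu-\lambda)(H+\nu\Id)^{-1}r(y)\|_\lambda^*\le C\eta Aa$;
\item[(iii)] $\|r(y+v)\|^*_{\nu/\theta^2}\le32\theta a$ for every $\theta\ge a$.
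\end{enumerate}
\end{lem}
\begin{proof}
We have $|g(y)|\le|r(y)|+2\eta\sqrt\lambda\le3\eta\sqrt\nu$ and $\sqrt N\tau\le\eta\nu$. By \eqref{ident} and \eqref{rows}, every vector $v$ satisfies
\[
\tilde M(\hat J+\nu\Id)v=(\nabla^2f(y)+\nu\Id)v+s_1,\qquad |s_1|\le C\eta\sqrt\nu\,\|v\|_\nu.
\]
By \eqref{hess}, the right side differs from $(H+\nu\Id)v$ by at most $C\eta\|v\|_\nu$ in the norm $\|\cdot\|_\nu^*$. Hence $\hat J+\nu\Id$ is invertible. Also $\tilde M\hat F(y)=r(y)+s_2$, with $|s_2|\le C\eta|r(y)|+2\tau\le C\eta Aa\sqrt\nu$. The actual displacement therefore satisfies
\begin{equation}
\label{stepeq}
(\nabla^2f(y)+\nu\Id)v=-r(y)-s_1-s_2.
\end{equation}
Thus $(H+\nu\Id)v=-r(y)+e$ with $\|e\|_\nu^*\le C\eta\|v\|_\nu+C\eta Aa$. This gives (i), so $y+v\in U$ and $\|e\|_\nu^*\le C\eta Aa$. Then $\|v+(H+\nu\Id)^{-1}r(y)\|_\lambda\le C\eta Aa$, and \eqref{linear} gives (ii).

Finally, \eqref{expand} and \eqref{stepeq} yield
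\[
r(y+v)=\big[-(\nu-\lambda)v-s_1-s_2+s\big]+q.
\]
The bracket has Euclidean norm at most $4a\sqrt\nu$, and $\|q\|_0^*\le27a^2$. Hence $\|r(y+v)\|^*_{\nu/\theta^2}\le4\theta a+27a^2$, which proves (iii).
\end{proof}

\begin{lem}
\label{lem.relax}
Consider a call $\Relax(\theta_k,\mu)$ at depth $k$ that starts at $y$. Suppose that
\[
0<a\le\eta\theta_k,\qquad \tau\le\eta a\sqrt\mu,\qquad \|y-x\|_\lambda+8\Lambda a\le\eta,\qquad \|r(y)\|_\mu^*\le a.
\]
Then the call does not reject, and it ends at a point $y'$ with
\[
\|y'-y\|_\lambda\le8\Lambda a,\qquad \|r(y')\|_\mu^*\le2a,\qquad |r(y')|\le A_ka\sqrt\mu.
\]
\end{lem}
\begin{proof}
If $\mu\ge N$, then $y'=y$ and $|r(y)|\le\sqrt{N+\mu}\,a\le2a\sqrt\mu$. This covers $k=h$, and we proceed by downward induction on $k$.

Let $\mu<N$. We show, stage by stage, that the stage with damping $\nu$ has three properties. It moves the point by at most $4a$ in $\|\cdot\|_\lambda$. It increases $\|r\|_\mu^*$ by at most $C\eta Aa$. It ends with $|r|\le A_ka\sqrt\nu$. There are at most $2\Lambda$ stages and the last has $\nu=\mu$, so these properties imply the lemma.

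At the start of a stage, the properties of the earlier stages give $\|r\|_\nu^*\le\|r\|_\mu^*\le2a$ and $|r|\le2A_ka\sqrt\nu$. For the first stage, the latter bound follows from $|r|\le\sqrt{N+\mu}\,a$ and $4\nu\ge N$. So Lemma~\ref{lem.step} applies. The matrix $(\nu-\lambda)(H+\nu\Id)^{-1}$ commutes with $H$ and has norm at most one. By (ii), $\Step(\nu)$ increases $\|r\|_\mu^*$ by at most $C\eta Aa$.

By (iii), the inner call starts with $\|r\|^*_{\mu'}\le a'$, where $\mu'=\nu/\theta_k^2$ and $a'=32\theta_ka$. We have $a'\le\eta\theta_{k+1}$, $a'\sqrt{\mu'}=32a\sqrt\nu$ and $8\Lambda a'\le a$, so the induction hypothesis applies. The inner call moves the point by at most $8\Lambda a'\le a$. By \eqref{linear}, it changes $\|r\|_\mu^*$ by at most $16\Lambda a'\le C\eta Aa$. It ends with $|r|\le A_{k+1}a'\sqrt{\mu'}=A_ka\sqrt\nu$.
\end{proof}

\begin{lem}
\label{lem.solve}
Suppose that $f(x)-f^*\le\delta$, that all blocks of $S$ are tame, and that $\|g(x)\|_\lambda^*\le\eta^2$. Then $\Solve(S,\lambda)$ accepts. If also $\|g(x)\|_\lambda^*\ge\eta^2/2$, its output satisfies $f(y)\le f(x)-\eta^4/128$.
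\end{lem}
\begin{proof}
Initially $r(x)=g(x)$, so $\|r(x)\|_\lambda^*\le a_0:=\min\{\eta^2,\sqrt{2N\delta}\}$. Suppose that a repetition starts with $\|r\|_\lambda^*\le a=2^{-i}a_0$, where $i<7\Lambda$. Then $\tau\le\eta a\sqrt\lambda$. Lemma~\ref{lem.relax}, followed by Lemma~\ref{lem.step}(ii) with $\nu=\lambda$, shows that the repetition ends with $\|r\|_\lambda^*\le C\eta Aa\le a/2$. It moves the point by at most $(8\Lambda+3)a$. These movements sum to less than $\eta$, so the distance hypotheses of both lemmas hold throughout.

At the end, $\|r(y)\|_\lambda^*\le N^{-7}a_0$. Therefore
\[
\|\hat F(y)\|\le\tau+2\sqrt N\sqrt{N+\lambda}\,N^{-7}\sqrt{2N\delta}\le\sqrt\delta N^{-3},
\]
and $y$ is accepted.

Under the additional assumption, \eqref{linear} gives $\rho:=\|y-x\|_\lambda\ge\eta^2/4$. Using \eqref{hess} and $g(y)=r(y)-\lambda M(y)(y-x)$, we conclude that
\[
f(x)-f(y)\ge g(y)^T(x-y)+\tfrac14\|y-x\|_0^2\ge\tfrac14\rho^2-N^{-7}\eta^2\rho\ge\tfrac18\rho^2\ge\frac{\eta^4}{128}.\qedhere
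\]
\end{proof}

\section{Proof of Corollary \ref{pc}}
\label{proof.pc}
\begin{proof}
Every query point $y$ is within distance $N+1$ of an iterate $x$, and $\|\nabla f(x)\|\le\sqrt{2N}$. By \eqref{ident}, each coordinate step at $y$ lies in $[-3N^2,3N^2]$. Ternary search with comparisons, or bisection with gradient signs, locates it to accuracy $\tau'$ with $O(\log(nN/\varepsilon))$ queries. We assign one processor to each line search of a round and apply Theorem~\ref{upper}.
\end{proof}

\section{Proof of Theorem \ref{lower}}
\label{proof.lower}
The notation of this appendix is independent of Appendix~\ref{proof.upper}. We first build a function $G$ that is hard to minimize if its partial derivatives are shown only up to the first one that is not small. We then build a function of two blocks whose exact block minimizers show nothing more.

\paragraph{Parameters.}
Let $\Lambda=\log_2K$ be large, and set
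\[
h=\lfloor\tfrac1{30}\log_2\Lambda\rfloor,\qquad q=2^h,\qquad m=hq+1,\qquad W=4^{\sqrt\Lambda}.
\]
Let $a_0=1/100$. For $i\ge1$, let $a_i=W^{-1000^i}$ and $b_i=a_i/W$. Put $\ell=b_h/4$, $t=\ell^{C_0}$ and $T=\mathrm{diag}(t,t^2,\dots,t^m)$, where $C_0$ is a large absolute constant.

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $1\le l\le3q$, put $\phi_l(s)=\vartheta(3qs-l+1)$. Then $\phi_l(0)=0$ and $\phi_l(1)=1$. Also, $\phi_l(s)>0$ implies $\phi_{l'}(s)=1$ for all $l'<l$.

\paragraph{The hidden tree.}
Consider the words of length at most $h$ over $\{1,\dots,q\}$. List them in postorder as $\beta_1,\beta_2,\dots$. That is, the subtrees of $\alpha1,\dots,\alpha q$ come in this order and are followed by $\alpha$. The empty word $\emptyset$ is last.

Each word $\beta$ has an independent uniform {\em digit} $\xi_\beta\in[-1,1]$. A word of length $i\ge1$ with last letter $j$ is assigned the coordinate $k(\beta)=(h-i)q+j$, which is said to have depth $i$. We put $k(\emptyset)=m$. For $z\in\R^m$ and $|\beta|=i\ge1$, let
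\[
\delta_\beta(z)=|z_{k(\beta)}-a_i\xi_\beta|/b_i.
\]
Define smooth {\em clocks} $s_\beta$ and {\em activations} $\rho_\beta$, with values in $[0,1]$, by $s_\emptyset=\rho_\emptyset=1$ and
\begin{align}
\label{clock}
s_{\alpha j}&=\phi_{3j-2}(s_\alpha)\prod_{l<j}\vartheta(2-\delta_{\alpha l})\cdot\Big(1-\phi_{3j}(s_\alpha)\prod_{l\le j}\vartheta(4-\delta_{\alpha l})\Big),\\
\rho_{\alpha j}&=\phi_{3j-1}(s_\alpha).\nonumber
\end{align}
As the clock of $\alpha$ advances, each subtree is switched on before the digit that it protects. If $s_{\alpha j'}>0$ and $j<j'$, the last factor of $s_{\alpha j}$ vanishes. Hence, at each point, at most one word of each length has a positive clock. Set
\[
c_k(z)=\sum_{\beta:\,k(\beta)=k}a_{|\beta|}\xi_\beta\rho_\beta(z),\qquad G(z)=\tfrac12\|z\|^2-\sum_{k=1}^mc_k(z)\sin z_k.
\]
The function $c_m$ is constant. For $k$ of depth $i$, the function $c_k$ depends only on coordinates of depths $1,\dots,i-1$, whose indices exceed $k$. Therefore
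\begin{equation}
\label{grad}
\partial_kG=z_k-c_k\cos z_k-\sum_{l<k}\partial_kc_l\,\sin z_l.
\end{equation}
The {\em truncated gradient} $\bar w$ and its scaled version $w$ are
\[
\bar w_k=z_k+\pi_k\,(\partial_kG-z_k),\qquad \pi_k=\prod_{l<k}\vartheta\big(2-|\partial_lG|/\ell\big),\qquad w=T\bar w.
\]
A point $z$ is {\em $r$-clear} if $\delta_\beta(z)>4$ for every nonempty prefix $\beta$ of $\beta_r$, including $\beta_r$ itself.

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\Phi$ be the function of Lemma~\ref{lem.mask} below. For $x,y\in\R^m$, define
\[
f(x,y)=\Phi\Big(\frac{x+y}2,\;T^{-1}\frac{x-y}2\Big).
\]
By that lemma $\Phi$ is self-concordant, and hence so is $f$. Moreover $\frac14\Id\preceq\nabla^2f\preceq t^{-2m}\Id$, and
\[
\log_2t^{-2m}=O(m\,1000^h\sqrt\Lambda)=O(\Lambda^{1/30+1/3+1/2}\log\Lambda)=o(\Lambda).
\]
Thus $f\in\mathcal S_{1/4,K/4}(\R^{2m})$ and $2m\le\Lambda$.

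Lemma~\ref{lem.mask} also shows that $f(x,y)=f(y,x)$ and that, for every $z$,
\begin{equation}
\label{resp}
\nabla_yf\big(z+Tw(z),\,z-Tw(z)\big)=0.
\end{equation}
Let $z^*$ minimize $G$. There all $\pi_k$ equal one and $w=0$, so $(z^*,z^*)$ minimizes $f$. By Lemma~\ref{lem.small} and \eqref{grad}, $\|z^*\|\le1$, and hence $f(0)-f^*\le1$.

A query fixes one block at some $v\in\R^m$ and asks for the minimizer over the other block. Call $z^0=(\Id+T^2)^{-1}v$ its {\em nominal point}. We have $\|\bar w(z)-z\|_\infty\le1$. By Brouwer's theorem, the equation $z+Tw(z)=v$ has a solution with $\|z-z^0\|_\infty\le t^2\le b_h$. By \eqref{resp}, the requested minimizer is $z-Tw(z)$.

Suppose that two digit arrays agree on $\beta_1,\dots,\beta_r$, and that under both arrays
\begin{equation}
\label{margin}
\delta_\beta(z^0)>5\quad\text{for every nonempty prefix $\beta$ of $\beta_r$}.
\end{equation}
Then the solution $z$ for the first array is $r$-clear for both. By Lemma~\ref{lem.local}, $w(z)$ is the same for both, so the query has the same answer.

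Fix the random bits of an algorithm that uses at most $q^h$ rounds. We define a simulated run. To answer a query in round $r$, keep the true digits of $\beta_1,\dots,\beta_r$. For each nonempty proper prefix $\beta$ of $\beta_r$, use the first of the values $1,-1$ that gives $\delta_\beta(z^0)>5$. Set all remaining digits to zero, and answer according to this array.

In the simulated run, the queries of round $r$ depend only on the digits of $\beta_1,\dots,\beta_{r-1}$. No prefix of $\beta_r$ is among these words. So a given query violates \eqref{margin} for the true array with probability at most $5h/W$. By a union bound, the simulated and real runs coincide except with probability
\[
q^h\cdot2^{\sqrt\Lambda}\cdot5h/W=o(1).
\]

Let $(\hat x,\hat y)$ be the simulated output, and put $\hat z=(\hat x+\hat y)/2$. There are at least $q^h$ nonempty words, so $\hat z$ is independent of $\xi_\emptyset$. By \eqref{grad}, $z_m^*=a_0\xi_\emptyset\cos z_m^*$. Hence $z_m^*$ is a function of $\xi_\emptyset$ with derivative at least $a_0/2$. With probability at least $4/5$, we get $|\hat z_m-z_m^*|\ge a_0/10$, and then
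\[
f(\hat x,\hat y)-f^*\ge\tfrac14(a_0/10)^2>10^{-7}.
\]
Since $q^h=2^{h^2}\ge(\log K)^{c\log\log K}$, the theorem follows.
\end{proof}

\begin{lem}
\label{lem.small}
For $k$ of depth $i\ge1$, all partial derivatives of $c_k$ of orders $0,\dots,5$ are bounded by $a_i^{1/2}$. If a nonempty word $\beta$ has $\rho_\beta(z)=1$ and $\delta_\beta(z)\ge1$, then $|\partial_{k(\beta)}G(z)|\ge2\ell$.
\end{lem}
\begin{proof}
Let $B_0=1$ and $B_i=a_i^{-21}$. We show by induction that the derivatives of $s_\beta$ up to order five are bounded by $B_{|\beta|}$. For $|\alpha|=i-1$, the chain rule bounds those of $\phi_l(s_\alpha)$ by $C(qB_{i-1})^5\le a_i^{-1/4}$. The factors within each product in \eqref{clock} depend on distinct coordinates, so each product has derivatives bounded by $Cb_i^{-5}\le Ca_i^{-10}$. Leibniz's rule gives the bound $Ca_i^{-20.5}\le B_i$ for $s_{\alpha j}$. The derivatives of $c_k$ are then at most $q^ha_i^{3/4}\le a_i^{1/2}$.

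For the second claim, let $i=|\beta|$ and $k=k(\beta)$. Only one word of length $i-1$ has a positive clock, so $c_k(z)=a_i\xi_\beta$. The function $\zeta\mapsto\zeta-c_k\cos\zeta$ has derivative at least $1-a_i$, and its absolute value at $\zeta=c_k$ is at most $a_i^3$. The sum in \eqref{grad} involves only coordinates $l$ of depth greater than $i$. Hence
\[
|\partial_kG(z)|\ge(1-a_i)b_i-a_i^3-ma_{i+1}^{1/2}\ge b_i/2\ge2\ell.\qedhere
\]
\end{proof}

\begin{lem}
\label{lem.local}
Suppose that two digit arrays agree on $\beta_1,\dots,\beta_r$, where $\beta_r\ne\emptyset$. If $z$ is $r$-clear for both arrays, then $\bar w(z)$ is the same for both.
\end{lem}
\begin{proof}
Call the words after $\beta_r$ {\em late}. We first check that all clocks agree near $z$. Let $\alpha j$ be a prefix of $\beta_r$. Since $\delta_{\alpha j}>4$, the last factor of $s_{\alpha j}$ equals one, and the other factors involve only $s_\alpha$ and digits that are not late. For the same reason, $s_{\alpha j'}=0$ for $j'>j$, so all clocks in the subtree of $\alpha j'$ vanish. The remaining words lie in a subtree of some $\alpha j'$ with $j'<j$, or below $\beta_r$. Their clocks involve only the parent's clock and digits that are not late. By induction on the length, all clocks and activations agree near $z$.

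Among the late words with $\rho_\beta(z)>0$, choose $\beta$ with the least coordinate $k=k(\beta)$. Such words exist, because $\emptyset$ is one. A nonnegative smooth function has zero gradient at its zeros. So for $l<k$, the values $c_l(z)$ and $\nabla c_l(z)$ are the same for both arrays, and by \eqref{grad} so is $\partial_lG(z)$. It suffices to find $l<k$ with $|\partial_lG(z)|\ge2\ell$, since then $\bar w_{l'}(z)=z_{l'}$ for all $l'>l$. By Lemma~\ref{lem.small}, it suffices to find a nonempty word $\beta'$ with
\[
k(\beta')<k,\qquad \rho_{\beta'}(z)=1,\qquad \delta_{\beta'}(z)\ge1.
\]

By the first paragraph, $\beta$ is either a later sibling of a prefix of $\beta_r$, or a proper prefix of $\beta_r$. There are three cases.
\begin{itemize}
\item If $\beta=\alpha j'$, where $j'>j$ and $\alpha j$ is a prefix of $\beta_r$, take $\beta'=\alpha j$.
\item If $\beta$ is a proper prefix and $s_\beta(z)=1$, take the prefix $\beta'$ of $\beta_r$ of length $|\beta|+1$. This covers $\beta=\emptyset$.
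\item Otherwise, $\beta=\alpha j$ is a proper prefix and $s_\beta(z)<1$. Since $\rho_\beta(z)>0$, the first factor in \eqref{clock} equals one, and so does the last. Hence $\delta_{\alpha l}(z)>1$ for some $l<j$. Take $\beta'=\alpha l$.\qedhere
\end{itemize}
\end{proof}

\begin{lem}
\label{lem.mask}
There is a smooth function $\Phi(z,u)$ on $\R^m\times\R^m$, even in $u$, such that $\frac12\Id\preceq\nabla^2\Phi\preceq2\Id$, $\|\nabla^3\Phi\|\le\frac1{10}$, and
\[
T\nabla_z\Phi(z,w(z))=\nabla_u\Phi(z,w(z))\qquad\text{for all }z.
\]
\end{lem}
\begin{proof}
Let $B$ be the transpose of the Jacobian of $\bar w$. By Lemma~\ref{lem.small}, the derivatives of $\bar w-z$ up to order four are bounded by $\ell^{-C}$, where $C$ does not depend on $C_0$. For large $C_0$, we may define
\[
E=T\nabla G-w,\qquad e=(\Id+TBT)^{-1}E,\qquad\text{so that}\quad Te=(\Id+T^2B)^{-1}TE.
\]
We shall construct a function $\chi(z,u)$, even in $u$, with
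\begin{equation}
\label{jet}
\chi(z,w(z))=0,\qquad \nabla_u\chi(z,w(z))=e(z),
\end{equation}
and put $\Phi=G(z)+\frac12\|u\|^2+\chi$. Differentiating the first identity gives $\nabla_z\chi=-BTe$ at $u=w(z)$. At that point,
\[
T\nabla_z\Phi-\nabla_u\Phi=T\nabla G-TBTe-w-e=0,
\]
as required.

Let $\pi_l'=\prod_{j<l}\vartheta(2-4|\partial_jG|/\ell)$ and $\omega_l=\pi_l'-\pi_{l+1}'$. Where $\pi'_{m+1}>0$, all $\pi_k$ equal one and $e=0$. Hence $\sum_{l=1}^m\omega_le=e$. The support of $\omega_l$ lies in the open set
\[
\Omega_l=\{z:|\partial_jG|<\ell\text{ for }j<l,\ |\partial_lG|>\ell/5\}.
\]
On $\Omega_l$ we have $w_j=t^j\partial_jG$ for $j\le l$. So $V=(\tanh w_j)_{j\ge l}$ satisfies $\|V\|\ge t^l\ell/10$. On $\Omega_l\times\R^m$, define
\begin{align*}
\psi&=\|V\|^{-2}\sum_{j\ge l}V_j\tanh u_j,\qquad Y=\sum_{j=1}^me_j\sin w_j\cos w_j,\\
\chi_l&=\sum_{j=1}^me_j\big(\psi\sin u_j\cos w_j-\cos u_j\sin w_j\big)+\tfrac12(1-\psi^2)Y.
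\end{align*}
The function $\psi$ is odd in $u$, so $\chi_l$ is even. At $u=w(z)$ we have $\psi=1$, $\chi_l=0$ and $\nabla_u\chi_l=e+Y\nabla_u\psi-Y\nabla_u\psi=e$. Thus $\chi=\sum_l\omega_l\chi_l$ is smooth and satisfies \eqref{jet}.

It remains to bound the derivatives of $\chi$. At a point of $\Omega_l\times\R^m$, write $O^*(b)$ for a function whose derivatives of orders $0,\dots,3$ at that point are at most $\ell^{-C}b$, with $C$ independent of $C_0$. Powers of $m$ are absorbed, since $m\le1/\ell$.

On $\Omega_l$, the entries $E_j=t^j(1-\pi_j)(\partial_jG-z_j)$ vanish for $j\le l$. Both inverse matrices above are $O^*(1)$. Hence
\[
e=O^*(t^{l+1}),\qquad Te=O^*(t^{2l+2}).
\]
For $j\ge l$, the derivatives of $w_j$ of orders $1,2,3$ are at most $\ell^{-C}t^l$, and $t^l\le10\|V\|/\ell$. So $V=O^*(\|V\|)$, which gives $\psi=O^*(1/\|V\|)$. Since $|\sin|\le2|\tanh|$, we also have $\sin w_j=O^*(\|V\|)$ for $j\ge l$. For $j<l$, we have $\sin w_j=O^*(t^j)$. Therefore
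\[
Y=O^*(t^{l+1}\|V\|+t^{2l+2})=O^*(t^{l+1}\|V\|).
\]
As $\|V\|\le\sqrt m$, it follows that $\chi_l=O^*(t^{l+1}/\|V\|)=O^*(t)$. Together with $\omega_l=O^*(1)$, this bounds all derivatives of $\chi$ up to order three by $\ell$, when $C_0$ is large.

Thus $\Phi$ is the sum of $\frac12\|z\|^2+\frac12\|u\|^2$, the term $-a_0\xi_\emptyset\sin z_m$, and a remainder. By Lemma~\ref{lem.small}, the second and third derivatives of the remainder have norm at most $Cm^3(a_1^{1/2}+\ell)=o(1)$. Since $a_0=1/100$, the stated bounds follow.
\end{proof}

\end{document}
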